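\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\maj}{Maj}
\allowdisplaybreaks

\title{Curriculum Extraction with Logarithmically Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curriculum extraction~\cite{GK25} distills a trained network by fitting the student's hidden layer to a random projection of the teacher's hidden layer, and only then fitting the output. For $k$-sparse parity in $d$ dimensions, the known guarantees for this method and for progressive distillation~\cite{PLM24} require a student of width exponential in $k$, and use $\tilde O(2^{O(k)}d^2\epsilon^{-2})$ samples to reach loss $\epsilon$.

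We show that, with the same teacher and the same random projection, a student of width $O(k^3)$ can reach \emph{zero} loss from $O(k^2\log k+\log d)$ samples. The student starts from zero weights and takes two sign-gradient steps, the first of which is column-sparse. The guarantee covers the mean squared error loss with which curriculum extraction is run in practice. We also prove three unconditional lower bounds. The $\log d$ term is necessary even for a learner that sees the whole hidden layer; distillation from hard labels needs $\Omega(k\log(d/k))$ samples; and the student algorithm analyzed in~\cite{GK25} needs $\Omega(d/(k\log d))$ samples.
\end{abstract}

\section{Introduction}

A trained network can tell a student more than its predictions. Standard, or \emph{one-shot}, knowledge distillation~\cite{HVD15} uses only the final output of the teacher. If the teacher is accurate and the task is hard to learn from labels, the student may then face the same difficulty that the teacher did. Sparse parity has become the main theoretical model of this situation.

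Two remedies have been analyzed in this model. Panigrahi, Liu, Malladi, Risteski and Goel~\cite{PLM24} showed that an intermediate checkpoint of the teacher correlates with the individual relevant coordinates, and that a student can learn the support from these correlations. Gupta and Karmalkar~\cite{GK25} found the same signal in a random projection of the hidden layer of the \emph{final} teacher. Their method, \emph{curriculum extraction}, therefore needs no checkpoints.

Both guarantees are expensive. The student has more than $2^k$ neurons and uses $\tilde O(2^{O(k)}d^2\epsilon^{-2})$ samples, although the target is specified by about $k\log d$ bits. In particular, the student is essentially as wide as the narrowest teacher that the analysis allows. How small can the student be, and how many samples does it need?

\paragraph{Sparse Curriculum Extraction.}
We show that most of this cost comes from how the student uses its gradient. In~\cite{GK25} the hidden weights are set proportional to the gradient. This leaves sampling noise on all $d$ inputs, and gives the relevant inputs weights of unequal magnitudes, which are poorly suited to parity. We instead keep the $k$ columns of the gradient with the largest $\ell_1$ norm and take their signs. This is one Frank--Wolfe step over a standard group-sparse constraint set. It lets all the student's neurons pool their evidence about which inputs matter.

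\subsection{Our Results}

\paragraph{Sparse Parity Learning.}
Our main result is the following; Theorem~\ref{thm:main} gives the precise statement.

\begin{theorem}[Main, Informal]
Let $d\ge\Omega(k)$, and let a sufficiently wide two-layer teacher be trained on $d$-dimensional $k$-sparse parity as in~\cite{GK25}, to a loss below a small constant times $k^{-3/2}$. With probability $99\%$, sparse curriculum extraction trains a student of width $O(k^3)$ to zero loss on all of $\{\pm1\}^d$, using
\[
O(k^2\log k+\log d)
\]
samples in total.
\end{theorem}

The dependence on both $k$ and $d$ improves exponentially, and the dependence on $\epsilon$ disappears (Table~\ref{tab:compare}). We keep the teacher, the projection (up to scale), the architecture and the two-stage schedule of~\cite{GK25}. We change the student's initialization and update rule.

\begin{table}[h]
\centering
\begin{tabular}{llll}
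\toprule
Method & Student width & Samples & Loss\\
\midrule
Progressive distillation~\cite{PLM24} & $\tilde\Theta(2^k)$ & $\tilde O(2^kd^2\epsilon^{-2}+k^3)$ & $\epsilon$\\
Curriculum extraction~\cite{GK25} & $\tilde\Theta(2^kk)$ & $\tilde O(2^{O(k)}d^2\epsilon^{-2})$ & $\epsilon$\\
Sparse curriculum extraction & $O(k^3)$ & $O(k^2\log k+\log d)$ & $0$\\
\bottomrule
\end{tabular}
\caption{Guarantees for distilling $k$-sparse parity into a two-layer ReLU network.}
\label{tab:compare}
\end{table}

\paragraph{Lower Bounds.}
Theorem~\ref{thm:lower} shows that every learner needs $\log_2(d-k+1)-3$ random samples, even if it sees the teacher's entire hidden layer on each. Our bound is thus optimal up to an absolute constant when $\log d\ge k^2\log k$. In that range it is also smaller, by a factor of order $k$, than what \emph{any} algorithm needs when given only the teacher's hard labels. Hidden representations therefore give a statistical advantage, in addition to the computational one studied earlier. Finally, the student algorithm of~\cite{GK25} needs $\Omega(d/(k\log d))$ samples, so no sharper analysis of that algorithm could give our bound.

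\section{Related Work}

\paragraph{Knowledge Distillation}
Distillation from outputs was popularized by~\cite{HVD15}, and supervision of hidden layers goes back at least to~\cite{RBK15}. Our setting is that of~\cite{GK25}, which builds on~\cite{PLM24} and on the teacher of Barak et al.~\cite{BEG22}. We take from these works the description of the teacher after one step and the idea that degree-one correlations reveal the support. The paired random projection is from~\cite{GK25}. To our knowledge, the first two rows of Table~\ref{tab:compare} are the best earlier bounds in this setting.

Boix-Adser\`a~\cite{Boi24} develops a general theory in which the distiller may inspect the source model and evaluate it on chosen inputs. Our student sees only projected activations and labels, on uniformly random inputs. Other mathematical models of distillation are studied in~\cite{XSD26}, and random projections are used for distilling internal representations in~\cite{SP26}.

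\paragraph{Curriculum Learning and Parities}
Curricula that alter the input distribution~\cite{CM23,ACL23} or supply intermediate computations~\cite{TJM26} provably help in learning parities. From uniform labeled examples alone, sign SGD learns with width $2^{\Theta(k)}$ and $\tilde O(d^{k-1})$ samples~\cite{KCGK24}.

The closest work to our second stage is by Abbe, Cornacchia, H\k{a}z{\l}a and Kougang-Yombi~\cite{ACHK25}. They show that $O(k^4)$ ReLUs with independent uniform $\pm1$ weights linearly separate the full parity on $k$ bits, because each has correlation of order $k^{-1/2}$ with it. They, and Shoshani and Shamir~\cite{SS25}, also show that Gaussian weights lead to exponential hardness for noisy gradient descent. These results are our reason for taking signs, and we use the representation of parity from~\cite{ACHK25}. Our signs are learned from a small batch and are dependent, so we must show that this representation survives the dependence.

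\paragraph{Joint Sparse Recovery}
In linear models, several responses with a common support can reduce the number of measurements needed to find it~\cite{GRSV08,OWJ11,JR11}. Our selection of columns is the multichannel thresholding rule studied in~\cite{GRSV08}, with the projected teacher supplying nonlinear channels. The block $\ell_1/\ell_\infty$ norm~\cite{NW09} and the Frank--Wolfe step~\cite{Jag13} are standard.

\section{Sparse Curriculum Extraction}

We write $G_j$ for the $j$-th column of a matrix $G$, and set $\sign(0)=1$ and $\sigma(t)=\max(0,t)$. Scalar functions act entrywise on vectors. For a network $f(x)=a\cdot\sigma(Wx+b)$, the hidden layer is $f^{(1)}(x)=\sigma(Wx+b)$.

\begin{definition}[Sparse Curriculum Extraction]\label{def:scheme}
The inputs are a teacher $f_t$ of width $m_t$, a projection $A\in\R^{m_s\times m_t}$, the sparsity $k$, and batch sizes $B_1,B_2$. The student is $f_s(x)=a\cdot\sigma(Wx+\frac12\one)$, with $W\in\R^{m_s\times d}$.
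\begin{enumerate}
\item \textbf{Initialization:} Set $W=0$ and $a=0$.
\item \textbf{Hidden layer:} Draw $B_1$ inputs. Let $G$ be the negative gradient in $W$ of the batch average of either
\[
\tfrac12\bigl\|f_s^{(1)}(x)-Af_t^{(1)}(x)\bigr\|_2^2
\qquad\text{or}\qquad
-f_s^{(1)}(x)\cdot Af_t^{(1)}(x).
\]
Set $W_j=\sign(G_j)$ for the $k$ indices $j$ with the largest $\|G_j\|_1$, and leave the other columns at zero.
\item \textbf{Output layer:} Draw $B_2$ fresh inputs and label them by $\sign f_t(x)$. Let $q$ be the negative gradient in $a$ of the average hinge loss or logistic loss. Set $a=\frac{32\sqrt k}{m_s}\sign(q)$.
\end{enumerate}
\end{definition}

Step 2 maximizes $\langle G,W\rangle$ over the convex set
\[
\Bigl\{W:\ \max_j\|W_j\|_\infty\le1,\ \sum_j\|W_j\|_\infty\le k\Bigr\}.
\]
The weight-decay step of~\cite{GK25} is, up to scale, the same maximization over a Frobenius ball. The squared loss and the logistic loss (the KL divergence from a hard label) are the losses in the scheme of~\cite[Definition 3.1]{GK25}. The correlation and hinge losses are the surrogates analyzed there. Our proof covers all of these choices.

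\section{Learning Sparse Parities via Sparse Curriculum Extraction}

\subsection{Preliminaries}\label{sec:prelim}

For $T\subseteq[d]$, let $\chi_T(x)=\prod_{j\in T}x_j$. Inputs are always independent and uniform on $\{\pm1\}^d$.

\begin{problem}[Learning Sparse Parities]
An unknown set $S\subseteq[d]$ has known size $k\ge2$. The goal is to find a network $f$ with small hinge loss $L(f)=\E_x\max(0,1-\chi_S(x)f(x))$.
\end{problem}

Note that $\Pr_x[\sign f(x)\ne\chi_S(x)]\le L(f)$. Let $\zeta_j$ be the Fourier coefficient of $\maj(x)=\sign(\sum_{i\le d}x_i)$ on a set of size $j$. We assume throughout that $k$ and $d$ are not both odd. If they are, then $\zeta_{k-1}=0$ and the teacher's step size below is undefined.

\paragraph{Initialization}
The teacher has $m_t=2M$ neurons, arranged in twins.

\begin{definition}[Symmetric Initialization]
For $\ell\le M$, draw independently and uniformly $w^0_\ell\in\{\pm1\}^d$, $b_\ell\in\{-1+\frac1k,-1+\frac2k,\dots,1-\frac1k\}$ and $a^0_\ell\in\{\pm1/m_t\}$. Neuron $\ell+M$ has parameters $(w^0_\ell,b_\ell,-a^0_\ell)$.\footnote{In~\cite{GK25} the twin's initial weight vector is printed with a minus sign. The analysis there uses that twins have opposite weights \emph{after} the first step. That is what equal initial weights produce, so we adopt this convention.}
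\end{definition}

\paragraph{Teacher Training}
The teacher follows~\cite[Algorithm 1]{GK25}. Its hidden weights take one gradient step on the hinge loss (with $\sigma'(0)=1$), with step size $\eta=m_t/(k|\zeta_{k-1}|)$ and penalty $\|w_\ell\|_2^2/(2\eta)$. The batch for this step has size at least $8d^2\zeta_{k-1}^{-2}\log(10^4m_td)$, which gives less gradient accuracy than is assumed in~\cite{GK25}. The hidden layer is then frozen, and the top layer is trained by SGD. As in earlier work, only the student's samples are counted.

\paragraph{Projection}
Let $Q\in\R^{m_s\times M}$ have independent uniform $\pm1$ entries, and put
\[
A=\frac{2k}{\sqrt M}\,[\,Q,\ -Q\,].
\]
This is the projection of~\cite{GK25} up to a positive scalar, which has no effect on the student under the correlation loss. We also allow the entries of $Q$ to be standard Gaussian.

\subsection{Theoretical Results}

\begin{theorem}[Logarithmically Many Samples Suffice]\label{thm:main}
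There is an absolute constant $C$ with the following property. Let $d\ge Ck$, and let the teacher and projection be as in Section~\ref{sec:prelim}, with $m_t\ge Ck^{30}$ (for Gaussian $Q$, with $m_t\ge Ck^2$). Run the scheme of Definition~\ref{def:scheme} with
\[
m_s\ge Ck^3,\qquad B_1\ge C(k^2+\log d),\qquad B_2\ge Ck^2\log m_s .
\]
With probability at least $99\%$ over the teacher's training, the projection and the student's samples, both of the following hold.
\begin{enumerate}
\item The nonzero columns of $W$ are exactly those indexed by $S$.
\item If $L(f_t)\le k^{-3/2}/48$, then $\chi_S(x)f_s(x)\ge1$ for every $x\in\{\pm1\}^d$, and so $L(f_s)=0$.
\end{enumerate}
If the second batch carries the true labels, the condition on $L(f_t)$ can be dropped.
\end{theorem}

Taking $m_s=\lceil Ck^3\rceil$ gives $B_1+B_2=O(k^2\log k+\log d)$. For comparison, \cite[Theorem 4.3]{GK25} assumes $d\ge\tilde\Omega(k^4)$, $m_t\ge\tilde\Omega(2^kk)$, and a teacher loss below a small constant times $d^{-c}$ for some $c\ge1$. Up to absolute constants, these assumptions imply ours.

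\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $S$ be a uniformly random $k$-subset of $[d]$, and let the teacher be as in Section~\ref{sec:prelim}. Suppose that a learner outputs $f$ with $L(f)\le1/4$ with probability at least $1/2$.
\begin{enumerate}
\item \textbf{Hidden representations:} If it sees $n$ samples $(x,f_t^{(1)}(x),f_t(x),\chi_S(x))$, then $n\ge\log_2(d-k+1)-3$.
\item \textbf{Hard labels:} If it sees only $n$ samples $(x,\sign f_t(x))$, then $n\ge\log_2\binom dk-3$.
\item \textbf{Weight decay:} If $f$ is a two-layer network, of any width, whose hidden weight vectors lie in the span of a batch of $n$ uniform inputs drawn independently of $S$, then $n\ge\lfloor d/k\rfloor/(12\log_2(d+1))$. This holds whatever else the learner sees.
\end{enumerate}
\end{theorem}

Item 3 applies to the first batch of~\cite[Algorithm 2]{GK25}. There, weight decay erases the initialization, the gradient is a linear combination of the inputs in the batch, and the hidden layer is then frozen.

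\subsubsection{Proof Overview}

The projected teacher can be written as $Qh(x)$, where $h$ collects the normalized differences of twin neurons. The analysis in~\cite{GK25} studies its correlation with each $x_j$ separately. We study the matrix $\Gamma=\E[h(x)x_S^\top]$ as a whole. Since the teacher's neurons have independent sign patterns on $S$, the columns of $\Gamma$ are nearly orthogonal and have nearly equal length. The same is true of the empirical version of $\Gamma$ after $O(k^2)$ samples.

\emph{Finding the support.}
For $j\in S$, it follows that $\|G_j\|_1/m_s$ is at least a constant. For $j\notin S$, the teacher barely depends on $x_j$, so $G_j$ is close to a fixed matrix applied to a vector of random signs. The typical size of such a product is governed by the Frobenius norm of the matrix, but its deviations are governed by the smaller operator norm. The main terms in the resulting bound on $\max_{j\notin S}\|G_j\|_1/m_s$ are $\sqrt{k/B_1}$ and $\sqrt{(\log d)/B_1}$. This is why $\log d$ is not multiplied by any function of $k$.

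\emph{Representing the parity.}
After the first stage, neuron $i$ computes $\sigma(s_i\cdot x_S+\frac12)$ for some $s_i\in\{\pm1\}^k$. Define
\begin{equation}\label{eq:psi}
\chi(s)=\prod_{j\le k}s_j,\qquad \Psi(s)=\chi(s)\,\sigma\Bigl(\sum_{j\le k}s_j+\frac12\Bigr),\qquad \Delta=\E_{s\sim\{\pm1\}^k}\Psi(s).
\end{equation}
The neuron has correlation $\chi(s_i)\Delta$ with the target, and $|\Delta|\ge1/(8\sqrt k)$. The second batch determines the signs of all these correlations. The student's margin at $x$ is then proportional to the average of $\Psi(s_i\odot x_S)$ over $i$, where $\odot$ is the entrywise product. If the $s_i$ were uniform, this average would be close to $\Delta$ for every $x$, as in~\cite{ACHK25}.

\emph{Dependent signs.}
The $s_i$ are not uniform. They are approximately the signs of a Gaussian vector whose covariance differs from the identity by a small constant in Frobenius norm. A total variation bound is too weak here, since $\Psi$ has typical size $\sqrt k$ and mean of order $1/\sqrt k$. We compare the two laws one Fourier level at a time. The dependence changes the mean of a level-$j$ function by at most $2\rho^j$ times its norm, for a small constant $\rho$ (Lemma~\ref{lem:gauss}). The level-$j$ part of $\Psi$ has norm only $O(3^j/\sqrt k)$ (Lemma~\ref{lem:spectrum}). Summing over $j\ge1$ leaves an error that is a small fraction of $|\Delta|$, for every $x$.

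\subsection{Discussion}

Theorem~\ref{thm:main} improves the upper bound in~\cite[Theorem 4.3]{GK25}. That theorem also quotes from~\cite{PLM24} a lower bound of $\Omega(d^{\min(2c,k-1)})$ for one-shot distillation. It rests on statistical-query hardness and so concerns a restricted class of learners. We neither use nor strengthen it. The bounds of Theorem~\ref{thm:lower} are smaller, but place no restriction on computation.

We do not know whether the term $k^2\log k$ or the width $k^3$ is necessary. The exponent $30$ arises only in comparing a $\pm1$ projection with a Gaussian one, and we have not optimized it or the constants. Our results concern two-layer networks and parity; we have not tested the sparse step on other tasks.

\newpage
\appendix

\section{Organization}

Appendix~\ref{app:prelim} collects the facts about ReLUs and random signs that we need. Appendix~\ref{app:teacher} describes the teacher's hidden layer. Appendix~\ref{app:student} proves Theorem~\ref{thm:main}, and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

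\section{Preliminaries}\label{app:prelim}

The notation $O(\cdot)$ hides absolute constants that do not depend on the constant $C$ of Theorem~\ref{thm:main}. We choose $C$ last, so a quantity that is $O(C^{-1/2})$ can be made smaller than any given positive constant.

An event is \emph{likely} if its probability is at least $1-10^{-4}$. By Markov's inequality, a nonnegative random variable $Y$ is likely to be $O(\E Y)$. We say that a statement holds \emph{typically} if it holds on an intersection of at most ten likely events, and hence with probability at least $1-10^{-3}$.

For $\Theta:\{\pm1\}^k\to\R$, write $\hat\Theta(T)=\E[\Theta\chi_T]$ and $\Theta^{=j}=\sum_{|T|=j}\hat\Theta(T)\chi_T$. Norms of such functions refer to the uniform measure.

\subsection{Properties of the ReLU Function}

As in~\cite{PLM24,GK25}, let $\phi_b(t)=\sigma(t+b)-\sigma(-t+b)$. This function is odd, and its derivative is $\one[t>-b]+\one[t<b]$ almost everywhere. Hence
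\begin{equation}\label{eq:phi}
0\le\phi_b'\le2,\qquad |\phi_b(t)|\le2|t|,\qquad\text{and}\qquad \phi_b'\ge1\ \text{ if } b\ge0 .
\end{equation}

The first bound in the next lemma is a variant of an estimate in~\cite{ACHK25}. The second is what allows us to use dependent signs.

\begin{lemma}[Spectrum of $\Psi$]\label{lem:spectrum}
For $k\ge2$, the quantities in \eqref{eq:psi} satisfy $|\Delta|\ge1/(8\sqrt k)$, and $\|\Psi^{=j}\|_2=O(3^j/\sqrt k)$ for $0\le j\le k$.
\end{lemma}

\begin{proof}
Let $N=k-2$ and $R=\sum_{i\le N}s_i$. For every real $t$,
\[
\E\bigl[s_{k-1}s_k\,\sigma(s_{k-1}+s_k+t)\bigr]=\frac{\sigma(t+2)-2\sigma(t)+\sigma(t-2)}4=\frac{\max(0,2-|t|)}4 .
\]
Put $(r_0,r_1)=(0,-2)$ if $N$ is even, and $(r_0,r_1)=(-1,1)$ if $N$ is odd. At $t=R+\frac12$, the right side is $3/8$ if $R=r_0$, is $1/8$ if $R=r_1$, and is zero otherwise. The product $\prod_{i\le N}s_i=(-1)^{(N-R)/2}$ has opposite signs in the first two cases. As $\Psi$ is symmetric, for $|T|=j\le N$ we obtain
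\[
|\hat\Psi(T)|=\Bigl|\tfrac38p_j(r_0)-\tfrac18p_j(r_1)\Bigr|,\qquad\text{where } p_j(r)=\E\bigl[s_1\cdots s_j\,\one[R=r]\bigr].
\]
Since $r_0$ is a mode of $R$, the case $j=0$ gives $|\Delta|\ge\frac14 2^{-N}\binom N{\lfloor N/2\rfloor}\ge1/(8\sqrt k)$.

For general $j\le N$, Fourier inversion gives
\[
p_j(r)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm irt}(\mathrm i\sin t)^j(\cos t)^{N-j}\,dt .
\]
By the binomial theorem,
$\binom Nj2^{-j}(\sin t)^{2j}(\cos t)^{2(N-j)}\le(1-\frac12\sin^2t)^N\le e^{-N\sin^2(t)/2}$. Therefore
\[
\binom Nj^{1/2}|p_j(r)|\le\frac{2^{j/2}}{2\pi}\int_{-\pi}^\pi e^{-N\sin^2(t)/4}\,dt=O\bigl(2^{j/2}/\sqrt k\bigr).
\]
Also $\binom kj/\binom Nj=\frac{k(k-1)}{(k-j)(k-j-1)}\le\binom{j+2}2\le3^j$, because the ratio is largest at $k=j+2$. Thus $\|\Psi^{=j}\|_2=\binom kj^{1/2}|\hat\Psi(T)|=O(6^{j/2}/\sqrt k)$. For the remaining levels $j\ge k-1$, use $\|\Psi^{=j}\|_2\le\|\Psi\|_2\le\sqrt{k+1/4}\le3^{k-1}/\sqrt k$.
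\end{proof}

\subsection{Probability Facts}

Call a random vector $\xi$ \emph{standard} if its entries are independent and are either all uniform signs or all standard Gaussians. Then $\E(v\cdot\xi)^2=\|v\|_2^2$ and $\E(v\cdot\xi)^4\le3\|v\|_2^4$. By the inequalities of H\"older and Minkowski, for every vector $v$ and matrix $D$,
\begin{equation}\label{eq:moments}
\E|v\cdot\xi|\ge\|v\|_2/\sqrt3,\qquad \E\|D\xi\|_2^4\le3\|D\|_F^4 .
\end{equation}

\begin{fact}[Convex Concentration; {\cite[Theorems 5.2.2 and 5.2.16]{Ver18}}]\label{fact:conc}
There is an absolute constant $K$ such that, if $\xi$ is standard and $F$ is convex and $\Lambda$-Lipschitz in the Euclidean norm, then
$\Pr[|F(\xi)-\E F(\xi)|>K\Lambda\sqrt\lambda]\le2e^{-\lambda}$ for all $\lambda>0$. In particular, $\mathrm{Var}\,F(\xi)=O(\Lambda^2)$.
\end{fact}

For the rest of the paper, set $\tau=1/(32\sqrt k)$. Lemma~\ref{lem:spectrum} says that $|\Delta|\ge4\tau$.

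\begin{fact}[Bernstein's Inequality, Specialized; {\cite[Theorem 2.8.4]{Ver18}}]\label{fact:bern}
If $Y_1,\dots,Y_N$ are i.i.d.\ with $|Y_i|\le k+1$ and $\E Y_i^2\le2k$, then
\[
\Pr\Bigl[\Bigl|\frac1N\sum_iY_i-\E Y_1\Bigr|>\tau\Bigr]\le2\exp\Bigl(-\frac{N\tau^2}{4k+2k\tau}\Bigr)\le2\exp\Bigl(-\frac N{5120k^2}\Bigr).
\]
\end{fact}

\begin{lemma}[Signs of a Nearly Standard Gaussian]\label{lem:gauss}
Let $0<\rho<1$ and $z\sim\mathcal N(\mu,I_k+E)$, where $\|\mu\|_2\le\rho/2$ and $\|E\|_F\le\rho^2/2$. For every $\Theta:\{\pm1\}^k\to\R$,
\[
\bigl|\E\,\Theta(\sign z)-\hat\Theta(\emptyset)\bigr|\le2\sum_{j\ge1}\rho^j\|\Theta^{=j}\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $\R^k$. Let $z'\sim\mathcal N(\mu/\rho,I+E/\rho^2)$, and let $P$ be its density with respect to $\gamma$. Write $e_i$ for the eigenvalues of $E/\rho^2$, and $\mu_i'$ for the coordinates of $\mu/\rho$ in an orthonormal eigenbasis. Both $\sum e_i^2$ and $\sum(\mu_i')^2$ are at most $1/4$. A Gaussian integral in each coordinate gives
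\[
\|P\|_{L^2(\gamma)}^2=\prod_i(1-e_i^2)^{-1/2}\exp\Bigl(\frac{(\mu_i')^2}{1-e_i}\Bigr)\le(3/4)^{-1/2}e^{1/2}<2 .
\]

If $\xi\sim\gamma$ is independent of $z'$, then $\rho z'+\sqrt{1-\rho^2}\,\xi$ has the law of $z$. So $\E F(z)=\langle P,U_\rho F\rangle_{L^2(\gamma)}$ for bounded $F$, where $U_\rho$ is the Gaussian noise operator. This operator multiplies the part of Hermite degree $r$ by $\rho^r$~\cite[Chapter 11]{OD14}.

Take $F_j=\Theta^{=j}\circ\sign$, so that $\|F_j\|_{L^2(\gamma)}=\|\Theta^{=j}\|_2$. This function is a linear combination of products of $j$ mean-zero functions of distinct coordinates. Its Hermite expansion therefore contains only degrees at least $j$. By Cauchy--Schwarz, $|\E F_j(z)|\le2\rho^j\|\Theta^{=j}\|_2$. Sum over $j\ge1$.
\end{proof}

The next lemma is needed only for the $\pm1$ projection. It is a standard application of Lindeberg's method; see~\cite{GOWZ10} for results of this kind.

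\begin{lemma}[Invariance for Sign Patterns]\label{lem:invariance}
Let $\mu,c_1,\dots,c_M\in\R^k$ satisfy $\|c_\ell\|_\infty\le12k/\sqrt M$ for all $\ell$, and $\sum_\ell c_{\ell j}^2\ge1/2$ for all $j$. Let $z=\mu+\sum_\ell\xi_\ell c_\ell$ with independent uniform signs $\xi_\ell$, and define $z^*$ in the same way with standard Gaussians. The laws of $\sign z$ and $\sign z^*$ are at total variation distance $O(k^{9/4}M^{-1/8})$.
\end{lemma}

\begin{proof}
Fix $\Theta:\{\pm1\}^k\to[0,1]$ and extend it multilinearly. On $[-1,1]^k$, the extension and its mixed partial derivatives in distinct variables are bounded by $1$, and all other partial derivatives vanish. Fix a smooth $\psi:\R\to[-1,1]$ that equals $\sign$ outside $(-1,1)$. Let $\delta=k^{5/4}M^{-1/8}$ and $F(y)=\Theta(\psi(y_1/\delta),\dots,\psi(y_k/\delta))$. All third partial derivatives of $F$ are $O(\delta^{-3})$.

Replace the signs by Gaussians one at a time, and expand $F$ to second order in the variable being replaced. The first two moments agree, so only the remainders contribute:
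\[
|\E F(z)-\E F(z^*)|=O\Bigl(\delta^{-3}\sum_\ell\|c_\ell\|_1^3\Bigr)=O\bigl(\delta^{-3}k^6M^{-1/2}\bigr).
\]
Next, $F(y)=\Theta(\sign y)$ unless some $|y_j|<\delta$. By the Berry--Esseen theorem, the distribution functions of $z_j$ and $z_j^*$ differ by $O(\max_\ell|c_{\ell j}|)=O(k/\sqrt M)=O(\delta)$. The density of $z_j^*$ is bounded by $1$. So for both $z$ and $z^*$, the exceptional event has probability $O(k\delta)$. Both error terms are $O(k^{9/4}M^{-1/8})$.
\end{proof}

\section{Teacher Training}\label{app:teacher}

In this appendix and the next we assume the hypotheses of Theorem~\ref{thm:main}, and take $S=[k]$ without loss of generality. For $\ell\le M$, let $v_\ell$ be $2k$ times the trained weight vector of neuron $\ell$, and let $\beta_\ell=2kb_\ell$.

\subsection{The teacher's weights}

The following is the one-step calculation of~\cite{BEG22,PLM24}. We include the proof because we need the joint distribution of the signs.

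\begin{lemma}[Weights After One Step]\label{lem:weights}
Twin neurons have opposite trained weights. There are a deterministic $\nu\in[0,k/(d-k)]$ and vectors $\bar v_\ell$, determined by the initialization, with these properties.
\begin{enumerate}
\item The restrictions $u_\ell=(\bar v_{\ell j})_{j\in S}$ are i.i.d.\ uniform on $\{\pm1\}^k$ and independent of the biases.
\item $|\bar v_{\ell j}|=\nu$ for $j\notin S$.
\item It is likely that $\|v_\ell-\bar v_\ell\|_\infty\le1/d$ for all $\ell\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
The initial network is zero, so the hinge loss is in its linear region. The penalty cancels the initial weights. Writing $\hat\E$ for the average over the teacher's batch,
\[
v_{\ell j}=\frac{2\sign(a_\ell^0)}{|\zeta_{k-1}|}\,\hat\E\bigl[\chi_S(x)x_j\,\one[w_\ell^0\cdot x+b_\ell\ge0]\bigr].
\]
For the twin, only the sign of $a_\ell^0$ changes. Define $\bar v_\ell$ by replacing $\hat\E$ with $\E$. Item 3 follows from Hoeffding's inequality with deviation $|\zeta_{k-1}|/(2d)$, and a union bound over the $Md$ entries.

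Let $\varsigma=\sign(b_\ell)$. Since $|b_\ell|<1$ and $w_\ell^0\cdot x$ is an integer, the indicator equals $\frac12(1+\varsigma\maj(\varsigma w_\ell^0\odot x))$. The set $T=S\triangle\{j\}$ is nonempty and has size $k\pm1$, so
\[
\bar v_{\ell j}=\sign(a_\ell^0)\,\varsigma^k\,\frac{\zeta_{|T|}}{|\zeta_{k-1}|}\,\chi_T(w_\ell^0).
\]
For $j\in S$, we have $\chi_T(w_\ell^0)=\chi_S(w_\ell^0)w_{\ell j}^0$. Thus $u_\ell$ is $(w_{\ell j}^0)_{j\in S}$ times a common sign, and this sign is uniform given $w_\ell^0$ and $b_\ell$. This proves item 1.

Item 2 holds with $\nu=|\zeta_{k+1}/\zeta_{k-1}|$. For majority on an odd number $D$ of bits, the coefficients of even degree vanish. Those of odd degree are nonzero, and the ratio of the magnitudes at degrees $j+2$ and $j$ is $j/(D-j-1)$~\cite[Theorem 5.19]{OD14}. For odd $d$ and even $k$, this gives $\nu=(k-1)/(d-k)$. For even $d$, the function $\maj$ is majority on $d+1$ bits with the last bit fixed to $1$. This gives $\nu=(k-1)/(d+1-k)$ for even $k$, and $\nu=k/(d-k)$ for odd $k$.
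\end{proof}

\subsection{The teacher's hidden representation}

Because twins have opposite weights and equal biases,
\[
Af_t^{(1)}(x)=Qh(x),\qquad\text{where } h(x)=M^{-1/2}\bigl(\phi_{\beta_\ell}(v_\ell\cdot x)\bigr)_{\ell\le M}.
\]
Let $\Gamma=\E_x[h(x)x_S^\top]\in\R^{M\times k}$. We will twice use the inequality
\begin{equation}\label{eq:perturb}
\|(P+D)^\top(P+D)-P^\top P\|_F\le2\|P\|_{\op}\|D\|_F+\|D\|_F^2 .
\end{equation}

\begin{lemma}[Geometry of the Hidden Layer]\label{lem:teacher}
The teacher typically satisfies all of the following.
\begin{enumerate}
\item For all $\ell$, we have $\|v_\ell\|_2\le2\sqrt k$, $\|v_\ell\|_1\le3k$, and $|v_{\ell j}|\le2k/d$ for $j\notin S$.
\item $\E_x\|h(x)\|_2^4=O(k^2)$ and $\|\E_x[h(x)h(x)^\top]\|_{\op}=O(1+k^2/d)$.
\item $\|\Gamma^\top\Gamma-\alpha^2I\|_F=O(C^{-1/2})$ for some $\alpha\in[1/2,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the likely event of Lemma~\ref{lem:weights}. As $d\ge4k$ and $k\ge2$, it gives $\|v_\ell-(u_\ell,0)\|_\infty\le k/(d-k)+1/d\le2k/d$. Item 1 follows.

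\medskip\noindent\textbf{Item 2.}
By Jensen's inequality, \eqref{eq:phi} and item 1, $\E\|h\|_2^4\le\frac{16}M\sum_\ell\E(v_\ell\cdot x)^4=O(k^2)$.

Let $U$ and $V$ have rows $u_\ell$ and $v_\ell$. Since $\E\|U^\top U/M-I\|_F^2\le k^2/M=O(1/C)$, it is likely that $\|U\|_{\op}\le2\sqrt M$. Then $\|V\|_{\op}/\sqrt M\le2+2k/\sqrt d$. For a unit vector $y\in\R^M$, we can write $y\cdot h(x)=F(x)-F(-x)$, where
\[
F(x)=M^{-1/2}\sum_\ell|y_\ell|\,\sigma\bigl(\sign(y_\ell)\,v_\ell\cdot x+\beta_\ell\bigr).
\]
The function $F$ is convex, and is $(\|V\|_{\op}/\sqrt M)$-Lipschitz by Cauchy--Schwarz. By Fact~\ref{fact:conc}, $\E(y\cdot h(x))^2\le4\,\mathrm{Var}\,F(x)=O(1+k^2/d)$.

\medskip\noindent\textbf{Item 3.}
Define $\bar h$ and $\bar\Gamma$ using $\bar v_\ell$ in place of $v_\ell$. For $j\in S$, averaging over $x_j$ gives
\[
\bar\Gamma_{\ell j}=\frac{\kappa_\ell u_{\ell j}}{\sqrt M},\qquad
\kappa_\ell=\frac12\E_x\bigl[\phi_{\beta_\ell}(Y+1)-\phi_{\beta_\ell}(Y-1)\bigr],\qquad Y=\sum_{i\ne j}\bar v_{\ell i}x_i .
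\]
The law of $Y$ depends neither on $j\in S$ nor on the signs in $\bar v_\ell$. So $\kappa_\ell$ is a function of $\beta_\ell$ alone. By \eqref{eq:phi}, $\kappa_\ell\in[0,2]$, and $\kappa_\ell\ge1$ when $\beta_\ell\ge0$. By Hoeffding's inequality it is likely that at least $M/4$ of the $\beta_\ell$ are nonnegative, and then $\alpha^2:=\frac1M\sum_\ell\kappa_\ell^2\in[1/4,4]$.

The diagonal entries of $\bar\Gamma^\top\bar\Gamma$ equal $\alpha^2$. Given the biases, each other entry has mean zero and variance at most $16/M$. So it is likely that $\|\bar\Gamma^\top\bar\Gamma-\alpha^2I\|_F=O(k/\sqrt M)=O(C^{-1/2})$, which also gives $\|\bar\Gamma\|_{\op}=O(1)$. Finally, by Bessel's inequality and \eqref{eq:phi},
\[
\|\Gamma-\bar\Gamma\|_F^2\le\E_x\|h(x)-\bar h(x)\|_2^2\le4\max_\ell\|v_\ell-\bar v_\ell\|_2^2\le4/d=O(1/C).
\]
Now apply \eqref{eq:perturb}.
\end{proof}

\section{Student Training}\label{app:student}

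Fix a teacher that satisfies the conclusions of Lemma~\ref{lem:teacher}. Write $m=m_s$ and $n=B_1$.

\subsection{First stage analysis of the student}

Let $X\in\{\pm1\}^{n\times d}$ have the inputs $x^1,\dots,x^n$ of the first batch as its rows, and let $\bar x$ be their mean. Let $H\in\R^{M\times n}$ have columns $h(x^r)$. At $W=0$, every student neuron is active and outputs $1/2$. Hence
\begin{equation}\label{eq:G}
G=\frac1nQHX-\theta\,\one\bar x^\top,
\end{equation}
where $\theta=1/2$ for the squared loss and $\theta=0$ for the correlation loss. Let $\hat\Gamma=\frac1nHX_S$, where $X_S$ consists of the columns of $X$ indexed by $S$.

\begin{lemma}[The First Batch]\label{lem:batch}
Typically, each of $\|\hat\Gamma^\top\hat\Gamma-\alpha^2I\|_F$, $\|\bar x_S\|_2$ and $\|\bar x\|_\infty$ is $O(C^{-1/2})$.
\end{lemma}

\begin{proof}
The matrix $\hat\Gamma$ averages $n$ independent copies of $h(x)x_S^\top$, so $\E\|\hat\Gamma-\Gamma\|_F^2\le\frac kn\E\|h\|_2^2=O(k^2/n)$. The first bound follows from \eqref{eq:perturb} and Lemma~\ref{lem:teacher}. The second follows from $\E\|\bar x_S\|_2^2=k/n$. For the third, Hoeffding's inequality and a union bound make it likely that $\|\bar x\|_\infty=O(\sqrt{(\log d)/n})$.
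\end{proof}

\subsubsection{Support recovery}

\begin{lemma}[Column Gap]\label{lem:gap}
Typically, $\|G_j\|_1\ge m/5$ for all $j\in S$, and $\|G_j\|_1\le m/10$ for all $j\notin S$.
\end{lemma}

\begin{proof}
We intersect the events of Lemma~\ref{lem:batch} with four more likely events.

\medskip\noindent\textbf{In-support columns.}
Fix a batch that satisfies Lemma~\ref{lem:batch}. For $j\in S$, we then have $\sqrt3/4\le\|\hat\Gamma_j\|_2\le3$. The absolute values of the entries of $Q\hat\Gamma_j$ are independent. Their mean is at least $1/4$ by \eqref{eq:moments}, and their variance is at most $9$. By Chebyshev's inequality and a union bound, it is likely that $\|Q\hat\Gamma_j\|_1/m\ge1/4-O(\sqrt{k/m})$ for all $j\in S$. The second term of \eqref{eq:G} changes $\|G_j\|_1/m$ by at most $\|\bar x\|_\infty$. This proves the first claim.

\medskip\noindent\textbf{Norms of the projected batch.}
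From here on we do not condition on the batch. Let $\Phi=QH/\sqrt m$. Then $\E\|\Phi\|_F^2=\E\|H\|_F^2=O(nk)$. Since $HH^\top$ is a sum of $n$ independent copies of $hh^\top$,
\[
\E\|H\|_{\op}^2\le n\|\E hh^\top\|_{\op}+\E\|HH^\top-n\E hh^\top\|_F\le n\|\E hh^\top\|_{\op}+\sqrt{n\,\E\|h\|_2^4}.
\]
Given $H$, the matrix $\Phi^\top\Phi$ averages $m$ independent copies of $(H^\top\xi)(H^\top\xi)^\top$, with $\xi$ standard. Its mean is $H^\top H$, and \eqref{eq:moments} gives $\E_Q\|\Phi^\top\Phi-H^\top H\|_F\le\sqrt{3/m}\,\|H\|_F^2$. By Lemma~\ref{lem:teacher},
\[
\E\|\Phi\|_{\op}^2=O\bigl(n(1+k^2/d)+k\sqrt n+nk/\sqrt m\bigr).
\]
As $n,m\ge k^2$, each of the following bounds is likely:
\begin{equation}\label{eq:norms}
\|\Phi\|_F^2=O(nk),\qquad\|\Phi\|_{\op}^2=O\bigl(n(1+k^2/d)\bigr).
\end{equation}

\medskip\noindent\textbf{Out-of-support columns.}
By \eqref{eq:G} and Cauchy--Schwarz,
\[
\|G_j\|_1/m\le\|\Phi X_j\|_2/n+|\bar x_j| .
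\]
The matrix $\Phi$ depends on $X_j$, so we first remove this dependence. For $j\notin S$, form $H^{(j)}$ by evaluating $h$ on the batch with coordinate $j$ set to $0$, and let $\Phi^{(j)}=QH^{(j)}/\sqrt m$. Then $\Phi^{(j)}$ is independent of $X_j$. By \eqref{eq:phi} and Lemma~\ref{lem:teacher}, $\|H-H^{(j)}\|_F\le4k\sqrt n/d$.

Let $\lambda=\log(10^5d)$. For a fixed matrix $D$, the function $Q\mapsto\|QD\|_F$ is convex and $\|D\|_F$-Lipschitz, with mean at most $\sqrt m\|D\|_F$. Fact~\ref{fact:conc} shows that, with probability at least $1-2e^{-\lambda}$,
\[
\|\Phi-\Phi^{(j)}\|_F\le\omega\sqrt n,\qquad\text{where }\omega=\frac{4k}d\Bigl(1+K\sqrt{\lambda/m}\Bigr).
\]
Here $\omega=O(k/d+\sqrt\lambda/d)=O(C^{-1/2})$, since $m\ge k^2$ and $d\ge Ck$. Now apply Fact~\ref{fact:conc} to $X_j$, given $\Phi^{(j)}$. With probability at least $1-2e^{-\lambda}$,
\[
\|\Phi^{(j)}X_j\|_2\le\|\Phi^{(j)}\|_F+K\sqrt\lambda\,\|\Phi^{(j)}\|_{\op}.
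\]
Since $4de^{-\lambda}<10^{-4}$, it is likely that both inequalities hold for all $j\notin S$. Using $\|X_j\|_2=\sqrt n$ and \eqref{eq:norms}, we conclude that
\begin{align*}
\frac{\|\Phi X_j\|_2}n
&\le\frac{\|\Phi\|_F+K\sqrt\lambda\,\|\Phi\|_{\op}}n+\omega\Bigl(1+\frac{1+K\sqrt\lambda}{\sqrt n}\Bigr)\\
&=O\Bigl(\sqrt{\frac kn}+\sqrt{\frac\lambda n+\frac\lambda d\cdot\frac{k^2}n}+\omega\Bigr)=O(C^{-1/2}).
\end{align*}
The last line uses $\lambda/d=O(1)$ and $n\ge C(k^2+\log d)$. Together with the bound on $\|\bar x\|_\infty$, this proves the second claim.
\end{proof}

\subsubsection{The distribution of the learned signs}

Define $s_i=(\sign G_{ij})_{j\in S}$ for $i\le m$, whether or not the support is recovered. Given the batch, $s_i$ depends only on row $i$ of $Q$, so the $s_i$ are i.i.d.

\begin{lemma}[The Learned Features Represent the Parity]\label{lem:represent}
Fix a batch that satisfies the conclusions of Lemma~\ref{lem:batch}. Over the choice of $Q$, it is likely that
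\[
\Bigl|\frac1m\sum_{i=1}^m\Psi(s_i\odot x)-\Delta\Bigr|\le3\tau\qquad\text{for all }x\in\{\pm1\}^k .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:G}, $s_1=\sign z$ with $z=\mu+\sum_\ell Q_{1\ell}c_\ell$. Here $\mu=-\theta\bar x_S/\alpha$, and $c_\ell$ is row $\ell$ of $\hat\Gamma/\alpha$. The covariance of $z$ is $I+E$, where $E=\hat\Gamma^\top\hat\Gamma/\alpha^2-I$. Let $s^*$ be the sign vector of a sample from $\mathcal N(\mu,I+E)$.

\medskip\noindent\textbf{Gaussian signs.}
By Lemma~\ref{lem:spectrum}, there is an absolute constant $\rho\in(0,1/6]$ with $2\sum_{j\ge1}\rho^j\|\Psi^{=j}\|_2\le\tau$. Both $\|\mu\|_2$ and $\|E\|_F$ are $O(C^{-1/2})$, so for large $C$, Lemma~\ref{lem:gauss} applies with this $\rho$. Fix $x\in\{\pm1\}^k$. The function $s\mapsto\Psi(s\odot x)$ has mean $\Delta$, and its levels have the same norms as those of $\Psi$. Hence
\[
|\E\Psi(s^*\odot x)-\Delta|\le\tau .
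\]
The function $s\mapsto(s\cdot x+\frac12)^2$ has degree two and mean $k+\frac14$. Its first two levels have norms $\sqrt k$ and $\sqrt{2k(k-1)}$. It dominates $\Psi(s\odot x)^2$, so Lemma~\ref{lem:gauss} also gives
\[
\E\Psi(s^*\odot x)^2\le k+\tfrac14+2\rho\sqrt k+2\sqrt2\rho^2k\le\tfrac32k .
\]

\medskip\noindent\textbf{The actual signs.}
If $Q$ is Gaussian, $s_1$ has the law of $s^*$. Otherwise we use Lemma~\ref{lem:invariance}. Its hypotheses hold because $|c_{\ell j}|\le2\|v_\ell\|_1/(\alpha\sqrt M)\le12k/\sqrt M$ and $1+E_{jj}\ge1/2$. As $M\ge Ck^{30}/2$, the total variation distance between $s_1$ and $s^*$ is $O(C^{-1/8}k^{-3/2})$, which is at most $k^{-3/2}/100$ for large $C$. Since $|\Psi|\le k+1\le3k/2$, in both cases
\[
|\E\Psi(s_1\odot x)-\Delta|\le2\tau,\qquad\E\Psi(s_1\odot x)^2\le2k .
\]

\medskip\noindent\textbf{All inputs at once.}
Apply Fact~\ref{fact:bern} and take a union bound over $x$. The conclusion fails with probability at most $2^{k+1}\exp(-m/(5120k^2))$. This is below $10^{-4}$, since $m\ge Ck^3$.
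\end{proof}

\subsection{Second stage and student sample complexity}

\begin{lemma}[Output Signs]\label{lem:output}
Fix a first batch and a projection for which the selected columns are $S$. Suppose that the second batch is labeled by a fixed function $y:\{\pm1\}^d\to\{\pm1\}$ with $\Pr_x[y(x)\ne\chi_S(x)]\le k^{-3/2}/48$. Then it is likely that $\sign(q_i)=\sign(\Delta)\chi(s_i)$ for all $i\le m$.
\end{lemma}

\begin{proof}
At $a=0$ the student outputs zero. For the hinge loss, $q_i$ is therefore the batch average of $Y=y(x)\sigma(s_i\cdot x_S+\frac12)$. The logistic loss multiplies $q$ by $1/2$ and leaves its signs unchanged, so it suffices to treat the hinge loss.

Substituting $s=s_i\odot x_S$ shows that $\E[\chi_S(x)\sigma(s_i\cdot x_S+\frac12)]=\chi(s_i)\Delta$. Hence
\[
|\E Y-\chi(s_i)\Delta|\le2(k+1)\,k^{-3/2}/48\le2\tau .
\]
Also $|Y|\le k+1$ and $\E Y^2\le k+\frac14$. By Fact~\ref{fact:bern}, except with probability $2m\exp(-B_2/(5120k^2))\le10^{-4}$, every $i$ satisfies $|q_i-\chi(s_i)\Delta|\le3\tau<|\Delta|$.
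\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The failure probabilities in Lemmas~\ref{lem:teacher}, \ref{lem:batch}, \ref{lem:gap}, \ref{lem:represent} and~\ref{lem:output} sum to less than $1\%$. Suppose that none of these failures occurs. Lemma~\ref{lem:gap} gives item 1.

If $L(f_t)\le k^{-3/2}/48$, then $y=\sign f_t$ satisfies the hypothesis of Lemma~\ref{lem:output}. The true labeling $y=\chi_S$ always does. In either case $a_i=\sign(\Delta)\chi(s_i)/(\tau m)$. By Lemma~\ref{lem:represent}, for every $x\in\{\pm1\}^d$,
\[
\chi_S(x)f_s(x)=\frac{\sign(\Delta)}{\tau m}\sum_{i=1}^m\Psi(s_i\odot x_S)\ge\frac{|\Delta|-3\tau}\tau\ge1 .\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may fix the learner's internal randomness. If $f$ has hinge loss at most $1/4$ on $\chi_S$, then $\sign f$ has correlation at least $1/2$ with $\chi_S$. By Parseval's identity, any one output $f$ succeeds for at most four sets $S$.

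\medskip\noindent\textbf{Hidden representations.}
Independently draw a teacher $f_0$ trained on $\chi_{[k]}$, a uniform matrix $Z\in\{\pm1\}^{n\times d}$, and a uniform permutation $\pi$ of $[d]$. Set $S=\pi([k])$. Let $f_t$ be $f_0$ with each input $j$ renamed $\pi(j)$, and define the sample matrix by $X_{\pi(j)}=Z_j$. The law of the teacher's training is equivariant under permutations of the coordinates, so $(S,f_t,X)$ has the correct distribution. Everything that the learner sees is a function of $(f_0,Z,X)$. Condition on this triple.

Now $\pi$ is uniform among the permutations with $X_{\pi(j)}=Z_j$ for all $j$. Let $J$ be the set of $j>k$ with $Z_j=Z_1$. For $j\in J$, exchanging $\pi(1)$ and $\pi(j)$ preserves the conditional law of $\pi$. The set $\pi([k])$ and the $|J|$ sets obtained by these exchanges are always distinct, and all have the same law. So no value of $S$ has conditional probability above $1/(|J|+1)$.

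The size $|J|$ is binomial with parameters $d-k$ and $2^{-n}$. The success probability is therefore at most
\[
\E\frac4{|J|+1}=4\cdot\frac{1-(1-2^{-n})^{d-k+1}}{(d-k+1)2^{-n}}\le\frac{2^{n+2}}{d-k+1}.
\]
For this to be at least $1/2$, we need $n\ge\log_2(d-k+1)-3$.

\medskip\noindent\textbf{Hard labels.}
This is the usual counting argument. The inputs are independent of $S$, so fix them. There are $2^n$ possible label sequences, and hence at most $2^n$ possible outputs. The success probability is at most $2^{n+2}/\binom dk$.

\medskip\noindent\textbf{Weight decay.}
Fix the batch $X\in\{\pm1\}^{n\times d}$. The hidden weights lie in the row span of $X$, so $f(x)$ is a function of $Xx$. Call a $k$-set $T$ \emph{decodable} if some function of $Xx$ equals $\chi_T(x)$ for at least $3/4$ of all $x$. This property depends only on $X$ and $T$, and the learner can succeed only if $S$ is decodable.

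By Fano's inequality, a decodable set has mutual information $I(\chi_T(x);Xx)\ge1-H_2(1/4)>1/6$ bits, where $H_2$ is the binary entropy. Let $T_1,\dots,T_r$ be disjoint $k$-sets, with $r=\lfloor d/k\rfloor$. The bits $\chi_{T_i}(x)$ are independent, and $Xx$ takes at most $(d+1)^n$ values. Therefore
\[
\sum_{i\le r}I(\chi_{T_i}(x);Xx)\le I\bigl((\chi_{T_i}(x))_{i\le r};Xx\bigr)\le n\log_2(d+1).
\]
So at most $6n\log_2(d+1)$ of the $T_i$ are decodable. If the disjoint family is chosen uniformly at random, each $T_i$ is a uniform $k$-set. Averaging shows that $S$ is decodable with probability at most $6n\log_2(d+1)/r$. This must be at least $1/2$, which proves item 3.
\end{proof}

\end{document}
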